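# A FRACTIONAL LINDSTRÖM–GESSEL–VIENNOT THEOREM FOR THE TREK-IDENTIFICATION LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear program of Sturma and Drton packs directed paths of two kinds under unit node capacities, one kind being confined to a subgraph. An integer point of its tight face certifies that a matrix of path sums has a nonzero maximal minor. It was recently shown that a nonempty tight face may have no integer point. We determine what a fractional point says about the minors. On an acyclic graph, the total flows of the tight face are exactly the points of the Newton polytope of the maximal minors that respect the node capacities. On a graph with cycles the same holds after adding the cone of circulations.

This is a case of a general theorem. Place the rows and columns of a matrix at nodes of a finite directed graph. Let each entry be a finite linear combination, with arbitrary coefficients in any field, of monomials of walks from its row to its column. Then every fractional packing of these walks under unit node capacities is an average of monomials that survive in the minors. Moreover, some set of nodes no larger than the rank meets all the walks. The capacity one cannot be raised. As an application, on the instances built from a causal model, a value of the relaxation above $|Z|+|P|-1$ already certifies identifiability.

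## 1. Introduction

**1.1. Path systems and determinants.** Give each arc of an acyclic directed graph its own indeterminate and form the matrix of path sums. By the lemma of Lindström [3] and Gessel and Viennot [4], the monomials of its minors are the systems of node-disjoint paths. Talaska [5] treats graphs with cycles. The lemma underlies trek separation [6]. Graphical identification criteria, including the recent one of Hochsprung et al. [7], likewise prove that a determinant is nonzero by exhibiting a disjoint system.

Sturma and Drton [1] need matrices in which some columns count only the paths of a subgraph. Exchanging the tails of two intersecting paths may then be forbidden, so some intersecting systems cancel and others survive. They prove that a disjoint system respecting the subgraphs still forces a nonzero determinant [1, Theorem 6.4]. They search for one with an integer program $\mathrm{Lp}(G,G_1,Z,P,Y_\mathrm{a})$.

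**1.2. The question.** Conjecture 4.3 of [1] asserted that if the relaxation of this program attains the upper bound $|Z|+|P|$, then so does an integer point. It was refuted in [2] by an eight-node instance with a half-integral optimum. That paper treats the program as a packing problem. But the program was introduced to certify a determinant, which suggests the following question.

> *What does a fractional point of the tight face say about that determinant?*

It is easy to write such a point as an average of path systems that may intersect. The difficulty is that these systems might cancel.

The closest results we know that connect fractional packings with determinants require noncommuting variables. The Tutte matrix of a triangle is singular, although the triangle has a fractional perfect matching. Oki and Soma [8] show that fractional linear matroid matching is measured by noncommutative rank; see [9] for weights and [10, 11] for the associated polytopes. For directed paths, ordinary determinants turn out to suffice.

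**1.3. Results.** We work with *flow matrices* (Definition 2.1). These allow each entry its own family of walks and its own coefficients. They therefore cover any number of subgraphs, as well as restrictions such as bounds on length.

- For a flow matrix with polynomial entries, the fractional packings under unit node capacities are exactly the points of the Newton polytope of the minors that obey those capacities. For power series entries this holds up to circulations (Theorem 3.1).
- The rank of a flow matrix is at least the value of every fractional packing. For polynomial entries it is at least the size of a smallest node cut (Corollary 3.5).
- The total flows of the tight face of $\mathrm{Lp}$ are determined exactly by the exponents of the maximal minors, the circulations and the capacities (Theorem 4.1).
- On the instances built from a causal model, a value above $|Z|+|P|-1$ gives the same identifiability conclusion as an integer solution of value $|Z|+|P|$ (Theorem 6.1).

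The proof has two steps. A degree count shows that every nonzero polynomial flow matrix has a node whose deletion lowers its rank. Applied to a block Hankel matrix, which is again a flow matrix, this yields a dual solution for every weighted packing problem.

Several ingredients are classical. Algebraic proofs of matching theorems go back to Frobenius [12] and Edmonds [13]. The Hankel description of the degree of a matrix comes from linear systems theory [14]. Comparing degrees of determinants with dual solutions is the idea of Murota's combinatorial relaxation [15].

**1.4. What is not claimed.** A nonempty tight face is sufficient for a nonzero maximal minor, but it is not necessary (Section 5.3). We do not describe the Newton polytope outside the capacity region. Theorem 6.1 gives a sound test for identifiability; it does not decide whether the integer program has a solution of value $|Z|+|P|$.

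## 2. The program and its matrix

**2.1. The program.** Let $G=(V,D)$ be a finite directed graph and $G_1=(V,D_1)$ a subgraph. Let $Z,P\subseteq V$ be disjoint, let $Y_\mathrm{a}\subseteq V$, and put $n=|Z|+|P|$. Add new nodes $s,t$, with arcs $s\to y$ for $y\in Y_\mathrm{a}$ and $u\to t$ for $u\in Z\cup P$. A pair $(f,f^1)$ of real functions on the arcs is *feasible* if

1. $f$ and $f^1$ are nonnegative;
2. each is conserved, with inflow at most 1, at every node of $V$;
3. $f^1$ vanishes on $D\setminus D_1$ and on the arcs $p\to t$ with $p\in P$;
4. the inflow of $f+f^1$ is at most 1 at every node of $V$.

The program maximises $\sum_{z\in Z}f^1_{zt}+\sum_{p\in P}f_{pt}$, and its optimum is denoted $\mathrm{val}$. As in [2], the *tight face* is the set of feasible pairs with objective $n$. The *total flow* of a pair is the restriction of $f+f^1$ to $D\cup\{s\to y:y\in Y_\mathrm{a}\}$.

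Give each arc $e$ an indeterminate $\lambda_e$. Let $\Lambda$ and $\Lambda_1$ be the weighted adjacency matrices of $G$ and $G_1$; they share the indeterminates of $D_1$. The *matrix of the instance* has rows $Y_\mathrm{a}$, columns $P\cup Z$, and entries

$$M_{yp}=[(\mathrm{Id}-\Lambda)^{-1}]_{yp},\qquad M_{yz}=[(\mathrm{Id}-\Lambda_1)^{-1}]_{yz}.\tag{1}$$

These are the sums over walks in $G$ and in $G_1$, read as power series over $\mathbb Q$. We collect the maximal minors in

$$F=\sum_{Y\subseteq Y_\mathrm{a},\ |Y|=n}\Big(\prod_{y\in Y}\lambda_{sy}\Big)\det M_{Y,\,P\cup Z}.\tag{2}$$

**2.2. Flow matrices.** Write $\mathbf e_v$ for the unit vectors of $\mathbb R^V$. For $m\in\mathbb R^D$ put $\partial m=\sum_{u\to v}m_{uv}(\mathbf e_v-\mathbf e_u)$. A *circulation* is a vector $m\ge0$ with $\partial m=0$. Let $\mathrm{Circ}$ be the cone of circulations, extended by zero in any further coordinates.

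**Definition 2.1.** Let $k$ be a field, and let $R,C$ be finite sets with maps $\sigma\colon R\to V$ and $\tau\colon C\to V$, not necessarily injective. An $R\times C$ matrix $M$ over $k[[\lambda_e:e\in D]]$ is a *flow matrix* if every monomial $\lambda^m$ of $M_{ij}$ satisfies

$$\partial m=\mathbf e_{\tau(j)}-\mathbf e_{\sigma(i)}.$$

The monomial of any walk from $\sigma(i)$ to $\tau(j)$ has this property. In particular (1) is a flow matrix.

A *term* of $M$ is a vector $(\mathbf 1_I,\mathbf 1_J,m)\in\mathbb R^R\times\mathbb R^C\times\mathbb R^D$ such that $\lambda^m$ has a nonzero coefficient in $\det M_{I,J}$. Its *order* is $|I|=|J|$. The empty minor is 1, so the zero vector is a term. Let $\mathrm{Newt}(M)$ be the convex hull of all terms.

The *load* at $v\in V$ is the linear form

$$\ell_v(a,b,m)=\sum_{i:\,\sigma(i)=v}a_i+\sum_{u\to v\in D}m_{uv}.$$

On a walk it counts the visits to $v$. Let $U$ be the region where $\ell_v\le1$ for every $v$. A *fractional packing* is a point of $U$ that is a finite nonnegative combination of terms of order one. Its *value* is the sum of the coefficients, which equals $\sum_i a_i$. The set of fractional packings is $\mathrm{Pack}(M)$. It depends only on which monomials occur in the entries.

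To *delete* $v$ is to replace each row $i$ with $\sigma(i)=v$ by zero and to set $\lambda_{uv}=0$ on all arcs into $v$. The result $M^v$ is a flow matrix, and

$$\text{the terms of }M^v\text{ are the terms }q\text{ of }M\text{ with }\ell_v(q)=0.\tag{3}$$

Ranks are taken over the field of fractions.

## 3. The fractional theorem

**Theorem 3.1.** *Let $M$ be a flow matrix on a finite directed graph, over any field.*

*(a) If the entries of $M$ are polynomials, then $\mathrm{Pack}(M)=\mathrm{Newt}(M)\cap U$.*

*(b) In general, $\mathrm{Newt}(M)\cap U\subseteq\mathrm{Pack}(M)\subseteq\mathrm{Newt}(M)+\mathrm{Circ}$.*

Part (a) allows cycles. It says that cancellation in the minors, whatever the coefficients, never changes the Newton polytope inside $U$.

**3.1. A node that lowers the rank.**

**Lemma 3.2.** *If $M$ is a nonzero flow matrix with polynomial entries, then $\operatorname{rank}M^v<\operatorname{rank}M$ for some $v\in V$.*

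*Proof.* Let $r\ge1$ be the rank, and choose a set $J_0$ of $r$ independent columns. Below, $I$ and $J$ range over sets of $r$ rows and $r$ columns. Let $g$ be a greatest common divisor in $k[\lambda]$ of the minors $\det M_{I,J_0}$, and write

$$\det M_{I,J_0}=g\,h_I.$$

The polynomials $h_I$ have no common factor.

Every column lies in the span of the columns $J_0$. Hence for each $J$ there is a rational function $\kappa_J$ such that

$$\det M_{I,J}=\kappa_J\,h_I\qquad\text{for all }I.\tag{4}$$

The reduced denominator of $\kappa_J$ divides every $h_I$, so $\kappa_J$ is a polynomial.

Grade $k[\lambda]$ by $\mathbb Z^V$, giving $\lambda^m$ the degree $\partial m$. Each nonzero $\det M_{I,J_0}$ is homogeneous of degree $\sum_{j\in J_0}\mathbf e_{\tau(j)}-\sum_{i\in I}\mathbf e_{\sigma(i)}$. Factors of a nonzero homogeneous polynomial are homogeneous: order $\mathbb Z^V$ lexicographically and compare the highest and lowest components of a product. So $g$ is homogeneous, and each nonzero $h_I$ is homogeneous of degree

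$$\pi-\sum_{i\in I}\mathbf e_{\sigma(i)},\qquad\text{where }\ \pi=\sum_{j\in J_0}\mathbf e_{\tau(j)}-\deg g.$$

The vector $\pi$ does not depend on $I$. The coordinates of any $\partial m$ sum to zero, so those of $\pi$ sum to $r$. Choose $v$ with $\pi_v\ge1$.

If $I$ contains a row placed at $v$, then $M^v_{I,J}$ has a zero row. Otherwise every monomial $\lambda^m$ of $h_I$ has $(\partial m)_v=\pi_v\ge1$, and so contains an arc into $v$. Then deleting $v$ annihilates $h_I$, and by (4) it annihilates $\det M_{I,J}$. Thus all minors of $M^v$ of order $r$ vanish. □

**3.2. From ranks to weights.** The next lemma is the standard Hankel description of the McMillan degree at infinity [14]. We include its proof.

**Lemma 3.3.** *Let $K$ be a field and $L\ge1$. Let $N=\sum_{d\le L}N_dx^d$ be an $R\times C$ matrix over $K((1/x))$, and put $N_d=0$ for $d>L$. The largest degree in $x$ of a minor of $N$, the empty minor included, equals the rank over $K$ of the block matrix*

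$$H=(N_{a+b-1})_{1\le a,b\le L}.$$

*Proof.* Put $\mathfrak o=K[[1/x]]$ and consider the $K$-linear map

$$\mathfrak o^C\longrightarrow K((1/x))^R/\mathfrak o^R,\qquad \xi\longmapsto N\xi.$$

It kills $x^{-L}\mathfrak o^C$. For $\xi\in K^C$ and $1\le b\le L$, it sends $x^{1-b}\xi$ to $\sum_{a=1}^Lx^aN_{a+b-1}\xi$. Its rank is therefore that of $H$.

Multiplying $N$ on either side by a matrix invertible over $\mathfrak o$ preserves this rank. By Cauchy–Binet it also preserves the largest degree of a minor. By the Smith normal form we may thus take $N$ diagonal, with nonzero entries $x^{d_1},\dots,x^{d_r}$. Both quantities then equal $\sum_i\max(d_i,0)$. □

Call $\omega\in\mathbb Z^R\times\mathbb Z^C\times\mathbb Z^D$ *admissible* for $M$ if the entries of $M$ are polynomials, or if $\omega_e<0$ for every arc $e$. In either case

$$\delta_\omega(M)=\max\{\omega\cdot q: q\text{ a term of }M\}$$

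is a nonnegative integer.

**Proposition 3.4 (node prices).** *Let $M$ be a flow matrix and let $\omega$ be admissible. There are nonnegative integers $(\rho_v)_{v\in V}$ such that*

$$\sum_v\rho_v\le\delta_\omega(M)\qquad\text{and}\qquad\omega\cdot q\le\sum_v\rho_v\,\ell_v(q)\quad\text{for every term }q.$$

*Proof.* We use induction on $\delta=\delta_\omega(M)$. If $\delta=0$, take $\rho=0$. Suppose $\delta\ge1$, and set

$$N_{ij}=x^{\omega_i+\omega_j}\,M_{ij}\big((x^{\omega_e}\lambda_e)_{e\in D}\big).$$

By admissibility, $N=\sum_{d\le L}N_dx^d$ for some $L\ge1$, and each $N_d$ has entries in $k[\lambda]$.

A term $q=(\mathbf 1_I,\mathbf 1_J,m)$ of $M$ contributes a nonzero multiple of $x^{\omega\cdot q}\lambda^m$ to $\det N_{I,J}$. Distinct terms of one minor have distinct monomials $\lambda^m$, so these contributions do not cancel. Lemma 3.3, with $K=k(\lambda)$, gives $\operatorname{rank}H=\delta$.

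Every monomial of $(N_d)_{ij}$ is a monomial of $M_{ij}$. So $H$ is itself a polynomial flow matrix, with row $(a,i)$ placed at $\sigma(i)$ and column $(b,j)$ at $\tau(j)$. By Lemma 3.2 there is a node $v$ with $\operatorname{rank}H^v\le\delta-1$. But $H^v$ is the Hankel matrix formed from $M^v$. A second use of Lemma 3.3 gives

$$\delta_\omega(M^v)\le\delta-1.\tag{5}$$

Identify $\ell_v$ with its vector of coefficients and put $\omega'=\omega-\ell_v$, which is again admissible. A term with $\ell_v(q)=0$ has $\omega'\cdot q\le\delta-1$ by (3) and (5). Any other term has $\ell_v(q)\ge1$, and so satisfies the same bound. Hence $\delta_{\omega'}(M)\le\delta-1$. Take prices for $\omega'$ by induction and increase $\rho_v$ by one. □

**3.3. Proof of Theorem 3.1.** By the Leibniz formula, every term is a sum of terms of order one. Hence $\mathrm{Newt}(M)\cap U\subseteq\mathrm{Pack}(M)$.

Conversely, let $q\in\mathrm{Pack}(M)$. It is a nonnegative combination of terms and has loads at most 1. For each admissible $\omega$, Proposition 3.4 therefore gives

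$$\omega\cdot q\le\sum_v\rho_v\,\ell_v(q)\le\sum_v\rho_v\le\delta_\omega(M).\tag{6}$$

In case (a), $\mathrm{Newt}(M)$ is a polytope and every integer $\omega$ is admissible. A point outside a polytope is strictly separated from it by some integer vector, so (6) gives $q\in\mathrm{Newt}(M)$.

In case (b), let $Q$ be the sum of $\mathrm{Newt}(M)$ and the nonnegative orthant of the arc coordinates. By Dickson's lemma there is a finite set $T$ of terms such that every term dominates a member of $T$ with the same $I$ and $J$. So $Q$ is the sum of $\operatorname{conv}T$ and that orthant, and is closed.

Suppose $q\notin Q$. Then some $\omega$ with nonpositive arc coordinates satisfies $\omega\cdot q>\max_{q'\in T}\omega\cdot q'$. After a small perturbation and a rescaling, $\omega$ is integral with negative arc coordinates. The maximum over $T$ is then $\delta_\omega(M)$, contradicting (6).

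Thus $q=q'+(0,0,c)$ with $q'\in\mathrm{Newt}(M)$ and $c\ge0$. Both $q$ and $q'$ satisfy the linear equation

$$\partial m=\sum_jb_j\mathbf e_{\tau(j)}-\sum_ia_i\mathbf e_{\sigma(i)},$$

because every term does. Hence $\partial c=0$. □

**3.4. Ranks and cuts.**

**Corollary 3.5.** *The rank of a flow matrix $M$ is at least the value of each of its fractional packings. If its entries are polynomials, there is moreover a set $X$ of at most $\operatorname{rank}M$ nodes such that every term of order one has positive load at some node of $X$.*

*Proof.* By Theorem 3.1(b), the value of a packing is an average of orders of terms. Each such order is at most the rank. For the second assertion, apply Lemma 3.2 repeatedly until the matrix is zero, and use (3). □

*Remark 3.6.* The cut bound is best possible for every family of directed paths. Suppose $X$ meets all paths of the family. For $u\in X$ let $\alpha_u$ and $\beta_u$ be the vectors, indexed by $V$, of sums over simple paths into and out of $u$, the trivial path included. Then $\sum_{u\in X}\alpha_u\beta_u^\top$ is a polynomial flow matrix over $\mathbb Q$. It has rank at most $|X|$, and every path of the family occurs in the corresponding entry. So the smallest node cut of a family equals the smallest rank of a polynomial flow matrix over $\mathbb Q$ containing it.

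## 4. The tight face

We return to the matrix (1). Identify the coordinate of row $y$ with the arc $s\to y$. Then $\ell_v$ is the inflow at $v$, and $U$ is the region defined by constraint 4. Let $\mathrm{Newt}(F)$ be the convex hull of the exponents of (2).

**Theorem 4.1.** *For every instance $(G,G_1,Z,P,Y_\mathrm{a})$ the following hold.*

*(a) $\operatorname{rank}M\ge\mathrm{val}$.*

*(b) The set of total flows of points of the tight face is*

$$\big(\mathrm{Newt}(F)+\mathrm{Circ}\big)\cap U.$$

*If $G$ is acyclic, it is $\mathrm{Newt}(F)\cap U$.*

*(c) The tight face has an integer point if and only if some exponent of $F$ lies in $U$.*

*Proof.* The entries of (1) count walks with positive coefficients. So the terms of order one are exactly the vectors of the walks from $Y_\mathrm{a}$ to $P$ in $G$ and from $Y_\mathrm{a}$ to $Z$ in $G_1$.

(a) Decompose each member of a feasible pair $(f,f^1)$ into weighted $s$–$t$ paths and cycles. Discard the cycles, and also the paths of $f$ whose last arc is $z\to t$ with $z\in Z$. What remains is a fractional packing $q$ whose value is the objective. Apply Corollary 3.5.

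(b) On the tight face $f^1_{zt}=1$, so constraint 4 forces $f_{zt}=0$. Hence only cycles were discarded, and every column coordinate of $q$ equals 1. By Theorem 3.1(b), $q$ is an average of terms plus a circulation. Column coordinates of terms are 0 or 1, so each term in the average uses all $n$ columns. Such terms are the exponents of $F$. This proves one inclusion.

For the other, each exponent of $F$ is a sum of $n$ walks from $s$, one to each target, where the walks to $Z$ use no arc of $D\setminus D_1$. Extend the walks to $t$. Assign those ending in $Z$ to $f^1$ and the others to $f$. Take averages, and add any circulation to $f$. The resulting pair is nonnegative and conserved, satisfies constraint 3, and has objective $n$. If its total flow lies in $U$, it satisfies all capacity constraints as well.

(c) The construction just given turns an exponent in $U$ into an integer point. Conversely, an integer point of the tight face contains $n$ node-disjoint paths of the required kinds. Set all indeterminates outside these paths and their source arcs to zero. Then $F$ becomes their monomial, up to sign, and its exponent lies in $U$. □

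Part (c) is essentially the argument of [1], and we include it for comparison. For acyclic graphs, the integer program asks whether the *support* of $F$ meets $U$. Its relaxation asks exactly whether the *convex hull of the support* does.

Part (b) also bounds how fast the minors can degenerate when arcs become weak.

**Corollary 4.2.** *Suppose the tight face is nonempty. Let $c_e$, $e\in D$, be nonnegative integers, and put $\lambda_e=\theta_e\varepsilon^{c_e}$ with $\theta$ generic. Some maximal minor of $M$ vanishes at $\varepsilon=0$ to order at most the minimum of $\sum_{e\in D}c_e(f_e+f^1_e)$ over the tight face.*

*Proof.* Circulations have nonnegative cost. By Theorem 4.1(b), some maximal minor therefore has a monomial whose cost $d$ is at most the stated minimum. The coefficient of $\varepsilon^d$ in this minor is a rational function of $\theta$. Its expansion collects the monomials of cost $d$, so it is not identically zero. □

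## 5. Controls

**5.1. The eight-node instance.** In the instance of [2, Section 3], $Y_\mathrm{a}=\{s_1,s_2\}$ and no path of $G_1$ joins $s_2$ to $z$. The paths of $G_1$ from $s_1$ to $z$ are

$$A_1=s_1w_{11}w_{12}z,\qquad A_2=s_1w_{21}w_{22}z.$$

The paths of $G$ from $s_2$ to $p$ are

$$B_1=s_2w_{11}w_{21}p,\quad B_2=s_2w_{12}w_{22}p,\quad B_3=s_2w_{11}w_{12}w_{22}p,\quad B_4=s_2w_{11}w_{21}w_{22}p.$$

Writing each path for its monomial,

$$F=\pm\lambda_{ss_1}\lambda_{ss_2}(A_1+A_2)(B_1+B_2+B_3+B_4).$$

Every $A_i$ meets every $B_j$, so no exponent lies in $U$. The total flow of the half-integral optimum in [2] is the midpoint of the exponents given by $A_1B_1$ and $A_2B_2$.

**5.2. The capacity cannot be raised.** For $n\ge2$, take $n$ sources, $n-1$ middle nodes and $n$ targets. Include all arcs between consecutive layers, and let $G_1=G$. The uniform flow has objective $n$ and loads at most $n/(n-1)$. But $M$ factors through the middle layer, so $F=0$. Thus Theorem 4.1(a) and (b) fail if the capacity 1 is replaced by any larger constant.

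**5.3. The rank can exceed the value.** Let $D_1=\{y_1\to u,\ u\to z,\ u\to p\}$ and $D\setminus D_1=\{y_2\to u\}$, with $Y_\mathrm{a}=\{y_1,y_2\}$, $Z=\{z\}$ and $P=\{p\}$. Then $\mathrm{val}=1$, whereas $F$ is a single nonzero monomial, of load 2 at $u$.

## 6. Identification from a fractional point

**6.1. The instances built from a model.** We recall the setting of [1]. The nodes of $G$ are now split as $V=\mathcal O\sqcup\mathcal L$ into observed and latent nodes. The subgraph $G_\mathrm{lat}$ consists of the arcs with latent tail. For $w\in\mathcal O$, let $\gamma_w$ and $\beta_w$ be the columns indexed by $w$ of the walk matrices of $G$ and $G_\mathrm{lat}$. The observed covariances are $\Sigma_{uw}=\gamma_u^\top\Phi\gamma_w$, where $\Phi=\operatorname{diag}(\phi_u)_{u\in V}$.

For $p,w\in\mathcal O$, the *semi-direct effect* $\bar\lambda_{pw}$ is the sum over nontrivial walks from $p$ to $w$ with latent interior. Splitting a walk at its last arc with observed tail gives

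$$\gamma_w=\beta_w+\sum_{p\in\mathcal O}\bar\lambda_{pw}\gamma_p.\tag{7}$$

Call $w$ *solved* if all $\bar\lambda_{pw}$ are, generically, rational functions of $\Sigma$.

The two-layer graph $G^\mathrm{lp}$ has node set $V\cup V'$, where $V'$ is a copy of $V$. Its arcs are the reversed arcs of $G_\mathrm{lat}$ on $V$, the arcs $u\to u'$, and a copy of $D$ on $V'$. The subgraph $G^\mathrm{lp}_\mathrm{lat}$ keeps, in this last copy, only the arcs of $G_\mathrm{lat}$. Paths from $V$ to $V'$ represent treks, so targets are placed in $V'$.

Fix $v\in\mathcal O$ and a set $S\subseteq\mathcal O\setminus\{v\}$ of solved nodes. Put $P=\{p:\bar\lambda_{pv}\ne0\}$. Choose $Z\subseteq S\setminus P$ and $H_1,H_2\subseteq\mathcal L$ with $|Z|=|H_1|+|H_2|$. Let $W$ be the set of observed nodes from which every path of $G^\mathrm{lp}_\mathrm{lat}$ to $(Z\cup\{v\})'$ meets $H_1\cup H_2'$. Put

$$Y_\mathrm{a}=\{y\in W:\ y\in S,\text{ or all observed ancestors of }y\text{ lie in }W\}.$$

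In these terms, [1, Theorem 3.5] says that $v$ is solved if $\mathrm{Lp}(G^\mathrm{lp},G^\mathrm{lp}_\mathrm{lat},Z',P',Y_\mathrm{a})$ has an integer point of value $n=|Z|+|P|$.

**6.2. The relaxation suffices.**

**Theorem 6.1.** *In this setting, with cycles allowed, $v$ is solved whenever the relaxation has value greater than $n-1$.*

*Proof.* The linear system below is that of [1]; the new point is its nonsingularity. Let $B$ have columns $\gamma_p$ for $p\in P$ and $\beta_z$ for $z\in Z$. Give the three kinds of arcs of $G^\mathrm{lp}$ independent weights $\mu$, $\phi$ and $\lambda$. The matrix of the instance then has rows $\beta_y(\mu)^\top\Phi B(\lambda)$, and its rank is $n$ by Theorem 4.1(a). By Cauchy–Binet there are $n$-element sets $Y\subseteq Y_\mathrm{a}$ and $T_0\subseteq V$ such that $(\beta_y)_{y\in Y}$ and $B$ both have nonzero minors on the rows $T_0$.

Let $A$ have one column for each $y\in Y$, namely $\beta_y$ if $y\in S$ and $\gamma_y$ otherwise. Setting the weights outside $G_\mathrm{lat}$ to zero turns $\gamma_y$ into $\beta_y$, so $\det A_{T_0}\ne0$. In the expansion

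$$\det(A^\top\Phi B)=\sum_{|T|=n}\det A_T\,\det B_T\prod_{u\in T}\phi_u,$$

distinct sets $T$ carry distinct monomials in $\phi$. Hence $A^\top\Phi B$ is nonsingular. By (7), its entries and those of $A^\top\Phi\gamma_v$ are rational in $\Sigma$.

The matrix $(\beta_u^\top\Phi\beta_w)$, with $u\in W$ and $w\in Z\cup\{v\}$, is a matrix of walk sums of $G^\mathrm{lp}_\mathrm{lat}$. Splitting each walk at its first visit to $H_1\cup H_2'$ shows that it has rank at most $|Z|$. Solving (7) expresses $\gamma_y$ through the vectors $\beta_u$ of $y$ and its observed ancestors. So every column of $A$ lies in the span of $\{\beta_u:u\in W\}$.

It follows that the vectors $A^\top\Phi\beta_w$, for $w\in Z\cup\{v\}$, span a space of dimension at most $|Z|$. Those with $w\in Z$ are columns of $A^\top\Phi B$, and so are independent. Thus $A^\top\Phi\beta_v=\sum_{z\in Z}\psi_zA^\top\Phi\beta_z$ for some $\psi$. With (7) this reads

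$$A^\top\Phi B\begin{pmatrix}(\bar\lambda_{pv})_{p\in P}\\ \psi\end{pmatrix}=A^\top\Phi\gamma_v,$$

and Cramer's rule shows that $v$ is solved. □

Now fix a bound on $|H_1|+|H_2|$. Start from $S=\emptyset$ and repeatedly add to $S$ any node that passes this test. This takes polynomially many linear programs. Since $Y_\mathrm{a}$ grows with $S$, the procedure solves every node that the integer criterion solves under the same bound. So the polynomial-time certification sought in [1, Remark 4.8] does not require integrality.

## 7. What remains open

**7.1. Finding the average.** The proof of Theorem 3.1 separates a point from a polytope and does not exhibit the convex combination. Given a rational point of the tight face on an acyclic graph, can its total flow be written as an average of exponents of $F$ in deterministic polynomial time?

**7.2. Outside the capacities.** The exponents of $F$ can have load 2, and Sections 5.2 and 5.3 show that the subgraph then matters to cancellation. We have not determined the remaining inequalities of $\mathrm{Newt}(F)$.

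## 8. Verification

The proofs have not been machine-checked, and no result rests on a computation. The standard facts used without proof are unique factorisation in polynomial rings, the Smith normal form over a discrete valuation ring, the Cauchy–Binet formula, Dickson's lemma, separation of closed convex sets, and the decomposition of a flow into paths and cycles.

## References

[1] N. Sturma and M. Drton, *Trek-based parameter identification for linear causal models with arbitrarily structured latent variables*, arXiv:2507.18170v1 (2025). The source of the program, the criterion and the linear system of Section 6.

[2] Korea Superintelligence Labs, *The trek-identification linear program is not integral on its tight face*, preprint (2026). The source of the notion of the tight face and of the instance in Section 5.1.

[3] B. Lindström, *On the vector representations of induced matroids*, Bull. London Math. Soc. **5** (1973), 85–90.

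[4] I. Gessel and G. Viennot, *Binomial determinants, paths, and hook length formulae*, Adv. Math. **58** (1985), 300–321.

[5] K. Talaska, *Determinants of weighted path matrices*, arXiv:1202.3128.

[6] S. Sullivant, K. Talaska and J. Draisma, *Trek separation for Gaussian graphical models*, Ann. Statist. **38** (2010), 1665–1685.

[7] T. Hochsprung, N. Sturma, J. Runge, M. Drton and A. Gerhardus, *Identifying direct causal effects in latent factor models by accounting for unidentified parents*, arXiv:2605.28105.

[8] T. Oki and T. Soma, *Algebraic algorithms for fractional linear matroid parity via non-commutative rank*, arXiv:2207.07946.

[9] H. Hirai, Y. Iwamasa, T. Oki and T. Soma, *Algebraic combinatorial optimization on the degree of determinants of noncommutative symbolic matrices*, arXiv:2310.15502.

[10] H. Hirai and M. Ikeda, *A cost-scaling algorithm for computing the degree of determinants*, arXiv:2008.11388.

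[11] H. Hirai, *On integral polytopes related to Edmonds' problem*, arXiv:2609.19703.

[12] G. Frobenius, *Über zerlegbare Determinanten*, Sitzungsber. Königl. Preuss. Akad. Wiss. (1917), 274–277.

[13] J. Edmonds, *Systems of distinct representatives and linear algebra*, J. Res. Nat. Bur. Standards **71B** (1967), 241–245.

[14] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[15] K. Murota, *Computing the degree of determinants via combinatorial relaxation*, SIAM J. Comput. **24** (1995), 765–796.
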